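# Shamir-Based Secure Computation and Proactive Refresh Are Locally Leakage Resilient without Trusted Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir's secret sharing scheme over prime fields is now known to withstand local leakage at every positive threshold rate. This guarantee concerns one sharing, produced by a dealer who does not leak. When shares are multiplied or refreshed, however, each party deals polynomials of its own, and can leak a function of all their shares. In this paper, we prove that standard protocols remain secure in this situation. We treat proactive refresh, multiplication by double sharings formed as sums of dealings, and BGW multiplication with a randomization step. The computation starts from a securely shared state and runs in epochs, with erasures between them. Fix $m$ and $c>0$, and use the $(n,t)$-Shamir scheme over any prime field of size $p>n$, with $2t-1\le n$ if there are multiplications. A passive adversary may corrupt $t-cn$ parties over any two consecutive epochs. In each epoch it also makes one simultaneous query for $m$ bits of the entire view of every other party. For large $n$, its views of $T$ epochs on two states with the same outputs are $T\exp(-\Omega(n))$-close, regardless of the circuit sizes. The main ingredient is a reduction from leaking dealers to a leak-free dealer, valid for every linear scheme over a sufficiently large prime field.

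## I. Introduction

Shamir's secret sharing scheme [17] owes much of its importance to the operations it supports. An honest majority can multiply shared secrets, and hence compute any function, without trusted setup [1], [5]. The parties can also refresh their shares, so that a secret outlives an adversary who moves from one party to another [10].

Benhamouda, Degwekar, Ishai, and Rabin [2] asked whether standard secret sharing schemes, *and the standard protocols built on them*, stay secure when every party leaks a few bits of its state. For protocols, they proved resilience of the GMW protocol when multiplication triples are supplied by leak-free preprocessing.

Later work concentrated on a single sharing; see [14] and its references. Multiplication needs a threshold rate of at most about $1/2$. Sun and Wootters [18] and Nguyen [16] first passed this rate for arbitrary evaluation points and 1-bit leakage. Zhang, Wang, and Kong reached the rate $0.489$ in [20], and then every positive rate in [21].

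These thresholds permit multiplication, but the results do not show that multiplication is secure. In a protocol without preprocessing, the dealers are themselves parties. For example, party $i\ne1$ may leak a bit of the share it received from party 1, while party 1 leaks the parity of all these bits. The leaked bits are then far from independent, whereas the analyses of a single sharing show that they are nearly independent. The same difficulty arises in one round of proactive refresh.

We overcome this difficulty. Table I compares the settings.

**Table I. Local leakage guarantees for standard schemes and protocols.**

| Result | Object | Assumed leak-free | Leakage |
|---|---|---|---|
| [16], [18], [20], [21] | One Shamir sharing | The dealer | Once, from each share |
| [2] | GMW protocol | Input sharing and all triples | Once, from each view |
| **This work** | **Shamir-based computation and refresh** | **Initial sharing only** | **In every epoch, from each view** |

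### A. Our Contribution and Main Techniques

The parties hold a Shamir sharing of a state. In each epoch they evaluate an arithmetic circuit on it, open the public outputs, refresh the new state, and erase everything else. The *view* of a party includes all polynomials it dealt and all messages it received during the epoch. Section II gives the formal definitions.

**Main result.** Fix $m\ge1$ and $c>0$, let $n$ be large, and let $p>n$ be prime. Consider a passive adversary that corrupts at most $t-cn$ parties over any two consecutive epochs, and obtains $m$ bits from every other view in each epoch. Then $T$ epochs reveal nothing beyond the public outputs, up to statistical distance $T\exp(-\Omega(n))$ (Theorem 2).

For $T=1$, this gives locally leakage resilient honest-majority computation without preprocessing, with an error independent of the circuit. For identity circuits, it shows that proactive Shamir sharing survives exponentially many epochs of leakage, even when a share has only $O(\log n)$ bits. To our knowledge, neither statement was known at any threshold rate. The number of corruptions is optimal up to the term $cn$.

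The leakage functions are chosen adaptively between epochs, but simultaneously within an epoch. Remark 2 lists the other restrictions. We now outline the proof.

*Removing the dealers.* Suppose that dealers choose $d_1,\dots,d_N$ from a linear space of sharings and the parties add them up. Each dealer leaks from its whole dealing, and each receiver leaks from its $N$ shares. Theorem 1 simulates all this leakage from a constant number of bits of each share of the *sum*. The simulation uses signed weights. With $N=O_m(r)$ dealers, it has error $2^{-r}$ and total weight $2^{O_m(r)}$. The proof is self-contained and uses no property of Reed–Solomon codes.

*A constant number of dealers.* Call the leakage of a dealer a *hint*. We show that a function that is unpredictable by local leakage stays unpredictable at $d_1+\dots+d_k$ when the $k$ hints are revealed. A projection argument reduces this to the case in which two hints predict a function $\Phi$ at $u+v+h$ almost perfectly. We then reuse the *same* two hints to predict $\Phi$ along a long progression $u+v+jh$. In large characteristic its points are pairwise independent, and two short hints cannot help at so many of them. Fourier analysis does not apply directly here, because each receiver combines its shares of all dealings in an arbitrary way.

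*Many dealers and many epochs.* The preceding estimate also holds for bounded linear combinations of local tests with exponentially large coefficients. This lets us multiply the errors of disjoint blocks of dealers. For a small linear $r$, the exponential security of a single sharing absorbs the weight. A backward induction then ensures that the weights of at most two epochs are ever multiplied.

### B. Related Works

*a) Leakage resilient computation.* Boyle et al. [4] obtain multiparty computation under continual leakage from computational assumptions and leak-free preprocessing. Goldwasser and Rothblum [9] give an unconditional compiler without leak-free hardware. Dziembowski and Faust [6] and Kazana [13] recently proved continual security of a matrix refresh for two-component encodings. The proof in [6] also approximates one round of leakage by a signed table. These constructions are designed against leakage, whereas we study protocols that were not.

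*b) Techniques.* The reduction from a protocol with a trusted dealer to one sharing follows [2]. Simulating a gate from its input and output encodings goes back to Faust et al. [7]. Lemma 3 is the regularity lemma of Trevisan, Tulsiani, and Vadhan [19]; see also [12]. The multiplication of errors follows Levin's proof of the XOR lemma [15]. Finally, we need resilience of one sharing against adaptive multi-bit leakage. We derive it from two results of [21], which rest on Jeronimo's list recovery bound [11], by adapting the 1-bit argument given there.

## II. Preliminaries

*Notations.* We write $[n]=\{1,\dots,n\}$. Expectations over finite sets are uniform, and $\langle f,g\rangle=\mathbb E[fg]$ for real functions. For a signed measure, $\|\cdot\|_1$ is the sum of the absolute values of its masses. Statistical distance is denoted by $\mathsf{SD}$. The component of a tuple $x$ held by party $i$ is $x(i)$.

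### A. Shamir's Scheme and the Protocol

Fix a prime $p>n$ and distinct nonzero points $\alpha_1,\dots,\alpha_n\in\mathbb F_p$. We identify a polynomial of degree less than $n$ with its values at these points. Let $L_j$ be the polynomial with value $1$ at $\alpha_j$ and $0$ at the other points, and put $\lambda_j=L_j(0)\ne0$.

A *sharing* of $s$ is a polynomial $P$ of degree less than $t$ with $P(0)=s$. Vectors are shared coordinatewise. To *deal* a polynomial is to send its value at $\alpha_i$ privately to party $i$, for every $i$. A *double sharing* with parameter $t'$ is a pair $(P,P')$ with $\deg P<t$, $\deg P'<t'$, and $P(0)=P'(0)$.

**Definition 1** (The protocol). The parties start with a uniform sharing of a state vector. Each epoch has a fixed public arithmetic circuit, which maps the state to a new state and a public output. Affine gates are evaluated locally. A multiplication gate requires $2t-1\le n$. On input shares $a_i,b_i$, it is evaluated in either of the following ways.

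- **(M1)** *Double sharing* [5]. Each party $j$ deals a uniform double sharing $(P_j,P'_j)$ with $t'=2t-1$. Party $i$ broadcasts $a_ib_i-\sum_jP'_j(\alpha_i)$. These values define a polynomial $O$. The output share of party $i$ is $O(0)+\sum_jP_j(\alpha_i)$.
- **(M2)** *Randomization* [1] *followed by resharing* [8]. Each party $j$ deals a uniform $Z_j$ of degree less than $n$ with $Z_j(0)=0$. It computes $y_j=a_jb_j+\sum_lZ_l(\alpha_j)$ and deals a uniform sharing $P_j$ of $\lambda_jy_j$. The output share of party $i$ is $\sum_jP_j(\alpha_i)$.

Every coordinate of the new state and of the public output is then *refreshed* [10]: each party deals a uniform sharing of $0$, and all of these are added to it. The parties broadcast their shares of the public output, keep their shares of the new state, and erase all other data.

### B. Leakage Model

The view of a party in an epoch consists of its old shares, the polynomials it dealt, the values it received, and all broadcasts.

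**Definition 2** ($(m,q)$-adversary). Before epoch $e$, a computationally unbounded adversary chooses a set $\Theta_e\subseteq[n]$. All parties follow the protocol. The adversary receives the broadcasts and the views of the parties in $\Theta_e$. It then chooses, simultaneously for all $i\notin\Theta_e$, a function with $m$ output bits, and receives its value on the view of party $i$. Each choice may depend on everything received earlier. We require $|\Theta_e\cup\Theta_{e+1}|\le q$ on every history, with $\Theta_{T+1}=\emptyset$ after the last epoch $T$.

### C. Local Tests

An *instance* consists of a prime $p$, finitely many finite $\mathbb F_p$-spaces $V_i$, a subspace $W\subseteq\prod_iV_i$, an integer $m\ge1$, and a real number $\Lambda\ge2$.

**Definition 3.** A *$b$-bit local test* on $W^k$ is a function
$$(d_1,\dots,d_k)\longmapsto\psi\Big(\big(f_i(d_1(i),\dots,d_k(i))\big)_i\Big),\qquad f_i:V_i^k\to\{0,1\}^b,\quad|\psi|\le1.$$
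The class $\mathcal A_D$ consists of the functions $W^k\to[-1,1]$ of the form $\sum_ja_j\Psi_j$, where the $\Psi_j$ are $Dm$-bit local tests and $\sum_j|a_j|\le\Lambda^D$. A function $\Phi_0:W\to[-1,1]$ is *$(D,\theta)$-uniform* if $|\langle\Phi_0,\Psi\rangle|\le\theta$ for every $\Psi\in\mathcal A_D$ on $W$.

A *substitution* replaces each argument of a function by an $\mathbb F_p$-linear combination of variables in $W$ plus a fixed element of $W$. Every party can perform it on its own components. Thus $\mathcal A_D$ is closed under substitution. For each $k$, it is also compact, convex, and symmetric. In particular, uniformity is preserved by $u\mapsto z\pm u$.

Consider a family of functions, possibly from different instances. We call it *simple* if it has a common bound $B$ with the following property. For every $\varepsilon>0$ there is one $D$ such that each member, divided by $B$, is uniformly within $\varepsilon$ of a member of $\mathcal A_D$. A function in a proof is called simple if all functions that can arise at that point, for the given numerical parameters, form a simple family. Hence $D$ never depends on the instance, and in particular not on $\Lambda$.

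**Lemma 1.** *Simple functions are closed under substitution, averaging, and applying a fixed continuous function to a fixed number of them. For a simple function with values in $[-1,1]$, one may take $B=1$.*

*Proof.* The first two claims follow from the properties of $\mathcal A_D$. For the third, rescale so that the continuous function maps $[-1,1]^a$ to $[-1,1]$. By uniform continuity, we may replace its arguments by members of some $\mathcal A_D$. By the Weierstrass theorem, we may replace the function by a polynomial bounded by $1$ on the cube. Let this polynomial have degree $e$ and absolute coefficient sum at most $2^{e'}$. A product of local tests is a local test whose bit lengths add. Since $\Lambda\ge2$, the result lies in $\mathcal A_{eD+e'}$. For the last claim, apply this argument to truncation to $[-1,1]$. ∎

### D. Other Useful Results

A *$(b,q)$-probe* is a randomized adaptive procedure with access to the shares of a vector. It may open the entire shares of at most $q$ parties. It may also ask each party at most $b$ binary questions about its share.

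**Proposition 1.** *Fix $c>0$ and $b\ge1$. There is $\kappa_0>0$ such that the following holds for all large $n$, all primes $p>n$, and $cn\le t\le n$. The transcripts of a $(b,t-cn)$-probe on uniform sharings of any two vectors of equal length have statistical distance at most $e^{-\kappa_0n}$.*

The proof is deferred to the Appendix.

## III. Bounds for a Constant Number of Dealers

A hint is an arbitrary function $W\to[Q]$. In this section, we show that hints on sufficiently many summands do not help to predict a uniform function of their sum. We start with functions that two hints predict almost perfectly.

### A. Prediction along a Progression

**Lemma 2.** *For all $Q\ge2$ and $\eta\in(0,1)$ there are $\theta>0$, $D$, and $p_0$ such that the following holds in every instance with $p\ge p_0$. Let $F,F':W\to[Q]$ and $\Phi:W\to[-1,1]$. Let $A^u_{\beta,\mu}\in\mathcal A_1$ be functions on $W^2$, indexed by $u\in W$ and $\beta,\mu\in[Q]$, such that*
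$$\mathbb E_{u,v,h}\big|\Phi(u+v+h)-A^u_{F'(v),F(h)}(v,h)\big|\le\theta.\tag{1}$$
*Then $|\langle\Phi,\Phi_0\rangle|\le\eta$ for every $(D,\theta)$-uniform $\Phi_0$.*

*Proof.* Put $J=\lceil8Q^4/\eta^2\rceil$ and $p_0=J+1$. Choose $\rho>0$ with
$$\big(3\cdot2^J+2(J+1)(Q+3)\big)\rho\le\eta/2,$$
and set $\theta=\min\{\rho^3,1/(2J)\}$. We choose $D$ at the end.

For $a:W\to\mathbb R$, write $\|a\|=\mathbb E_u|a(u)|$ and $(\tau_ha)(u)=a(u+h)$. Let $A_{\beta,\mu}(v,h)$ denote the function $u\mapsto A^u_{\beta,\mu}(v,h)$. Define
$$P_\beta(v)=\mathbb E_h\,\tau_{-h}A_{\beta,F(h)}(v,h),$$
$$B_\beta(v,h)=\|A_{\beta,F(h)}(v,h)-\tau_hP_\beta(v)\|,\qquad B_\beta(v)=\mathbb E_hB_\beta(v,h).$$
For fixed $u$ and $\beta$, the function $v\mapsto P_\beta(v)(u)$ lies in $\mathcal A_1$. By Lemma 1, $v\mapsto B_\beta(v)$ is simple, since $F(h)$ is a constant in each term of the average.

We measure the quality of a hint value $\beta$ at $v$ by
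$$\operatorname{err}(v,\beta)=\|P_\beta(v)-\tau_v\Phi\|+B_\beta(v)/\rho.$$
By (1) and the triangle inequality,
$$\mathbb E_v\|P_{F'(v)}(v)-\tau_v\Phi\|\le\theta,\qquad\mathbb E_vB_{F'(v)}(v)\le2\theta.$$
Thus $\mathbb E_v\operatorname{err}(v,F'(v))\le3\rho^2$. Call $(v,h)$ *good* if $\operatorname{err}(v,F'(v))\le\rho$ and $B_\beta(v,h)\le B_\beta(v)/\rho$ for all $\beta$. By Markov's inequality, a uniform pair fails to be good with probability at most $(Q+3)\rho$.

We next move a hint value from $v$ to $v+h$ using only simple functions. For fixed $\beta,\mu$, put
$$C(\beta')=\|A_{\beta,\mu}(v,h)-P_{\beta'}(v+h)\|+B_{\beta'}(v+h)/\rho.$$
Let $\pi(\beta'\mid\beta,\mu;v,h)$ be the probability distribution on $[Q]$ proportional to
$$\max\Big\{0,\ \rho+\min_{\beta''}C(\beta'')-C(\beta')\Big\}.$$
The normalizing sum is at least $\rho$, so $\pi$ is a fixed continuous function of the values $C(\beta')$. These are simple in $(v,h)$, and hence so is each transition probability.

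Suppose that $(v,h)$ and $(v+h,h)$ are good and that $\mu=F(h)$. Then, for every $\beta$,
$$\|A_{\beta,\mu}(v,h)-\tau_{v+h}\Phi\|\le B_\beta(v,h)+\|P_\beta(v)-\tau_v\Phi\|\le\operatorname{err}(v,\beta).$$
Therefore $|C(\beta')-\operatorname{err}(v+h,\beta')|\le\operatorname{err}(v,\beta)$ for all $\beta'$. Any $\beta'$ in the support of $\pi$ satisfies $C(\beta')\le C(F'(v+h))+\rho$. It follows that
$$\operatorname{err}(v+h,\beta')\le2\operatorname{err}(v,\beta)+2\rho.\tag{2}$$

For arbitrary $\beta,\mu,v,h$, run the Markov chain with $\beta_0=\beta$ and $\beta_{j+1}$ drawn from $\pi(\cdot\mid\beta_j,\mu;v+jh,h)$. For $j\in[J]$, put
$$Y^u_{j,\beta,\mu}(v,h)=\mathbb E\big[P_{\beta_j}(v+jh)(u)\big]\in[-1,1],$$
where the expectation is over the chain. This is a fixed polynomial in simple functions of $(v,h)$, so it is simple.

Now take $\beta=F'(v)$ and $\mu=F(h)$. If all pairs $(v+jh,h)$ with $0\le j\le J$ are good, then (2) gives $\operatorname{err}(v+jh,\beta_j)\le3\cdot2^j\rho$. Each of these pairs is uniform on $W^2$. By the choice of $\rho$,
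$$\mathbb E_{u,v,h}\big|Y^u_{j,F'(v),F(h)}(v,h)-\Phi(u+v+jh)\big|\le\eta/2\qquad(j\in[J]).\tag{3}$$

Finally, define
$$Z^u_{\beta,\mu}(v,h)=\frac1J\sum_{j=1}^J\Phi_0(u+v+jh)\,Y^u_{j,\beta,\mu}(v,h).$$
Averaging (3) over $j$ and summing over the $Q^2$ values of the hints, we obtain
$$|\langle\Phi,\Phi_0\rangle|\le\eta/2+Q^2\max_{u,\beta,\mu}\big(\mathbb E_{v,h}Z^u_{\beta,\mu}(v,h)^2\big)^{1/2}.$$
Expand the square. The diagonal terms contribute at most $1/J$.

For $j\ne j'$, the substitution $a=u+v+jh$, $a'=u+v+j'h$ is invertible, because $p>J$. For fixed $a'$, the product $Y^u_{j,\beta,\mu}Y^u_{j',\beta,\mu}$ is simple in $a$. Choose $D$ so that every such product is within $\theta$ of $\mathcal A_D$. Its correlation with $\Phi_0(a)$ is then at most $2\theta$ in absolute value, and $|\Phi_0(a')|\le1$. Hence the second moment is at most $1/J+2\theta\le\eta^2/(4Q^4)$, which proves the lemma. ∎

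### B. Reduction to General Predictors

**Proposition 2.** *For all $Q\ge2$ and $\eta\in(0,1)$ there are $k_0$, $D$, $p_0$, and $\theta>0$ such that the following holds in every instance with $p\ge p_0$. Let $F_1,\dots,F_{k_0}:W\to[Q]$. For each $\boldsymbol\beta\in[Q]^{k_0}$, let $\Psi_{\boldsymbol\beta}\in\mathcal A_1$ be a function on $W^{k_0}$. Then every $(D,\theta)$-uniform $\Phi_0$ satisfies*
$$\Big|\mathbb E_{\mathbf d\in W^{k_0}}\,\Phi_0(d_1+\dots+d_{k_0})\,\Psi_{F_1(d_1),\dots,F_{k_0}(d_{k_0})}(\mathbf d)\Big|\le\eta.$$

*Proof.* Take $\theta,D,p_0$ from Lemma 2 for $\eta'=\eta^2/4$. Let $a=\lceil(\theta\eta')^{-2}\rceil$ and $k_0=2a+1$. Write $X(\mathbf d)=\Phi_0(\sum_ld_l)$.

For $0\le l\le k_0$, let $\mathcal C_l$ be the set of functions on $W^{k_0}$ that, after each fixing of $d_{l+1},\dots,d_{k_0}$, have the form
$$\Psi'_{F_1(d_1),\dots,F_l(d_l)}(d_1,\dots,d_l),\qquad\Psi'_{\boldsymbol\beta}\in\mathcal A_1.$$
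The functions $\Psi'_{\boldsymbol\beta}$ may depend on the fixing. These sets are compact, convex, and symmetric, and $\mathcal C_0\supseteq\dots\supseteq\mathcal C_{k_0}$.

Let $X_l$ be the point of $\mathcal C_l$ nearest to $X$ in $L^2$. Convexity gives $\langle X-X_l,X_{l+2}-X_l\rangle\le0$, and hence
$$\|X_l-X_{l+2}\|_2^2\le\|X-X_{l+2}\|_2^2-\|X-X_l\|_2^2.$$
The squared distances on the right lie in $[0,1]$. Thus some even $l\le2a-2$ satisfies $\|X_l-X_{l+2}\|_2\le a^{-1/2}\le\theta\eta'$.

Write $\omega=(d_1,\dots,d_l)$, $v=d_{l+1}$, $h=d_{l+2}$, and $u=\sum_{j>l+2}d_j$. These variables are independent and uniform, since $l+2<k_0$.

The projection onto $\mathcal C_l$ is computed separately for each fixing of $d_{l+1},\dots,d_{k_0}$, and $X$ depends on that fixing only through its sum. By uniqueness of the projection, $X_l=\Phi_\omega(u+v+h)$ for some functions $\Phi_\omega:W\to[-1,1]$. Similarly,
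$$X_{l+2}=A^{\omega,u}_{F_{l+1}(v),F_{l+2}(h)}(v,h)\quad\text{with }A^{\omega,u}_{\beta,\mu}\in\mathcal A_1.$$
By Markov's inequality, $\Phi_\omega$ satisfies (1) for all but an $\eta'$ fraction of the $\omega$. For each such $\omega$, apply Lemma 2 with the uniform function $\Phi_0(d_1+\dots+d_l+\cdot)$. This yields $\langle X,X_l\rangle\le2\eta'$.

Let $Y\in\mathcal C_{k_0}$ be the predictor in the statement, and put $s=\langle X,Y\rangle\in[-1,1]$. Since $sY\in\mathcal C_l$,
$$s^2\le\|X\|_2^2-\|X-sY\|_2^2\le\|X\|_2^2-\|X-X_l\|_2^2\le2\langle X,X_l\rangle\le\eta^2.\qquad∎$$

## IV. Bounds for Many Dealers

Proposition 2 lets us replace the hint of one dealer by a local function, at a constant error. We now construct this function and make the error exponentially small.

### A. A Local Model for a Hint

**Lemma 3** (cf. [19]). *For all $D$ and $\theta>0$ there is $D'$ with the following property in every instance. For each $\varphi:W\to[0,1]$, there is $G\in\mathcal A_{D'}$ such that $(\varphi-G)/2$ is $(D,\theta)$-uniform.*

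*Proof.* Start with $g=0$. While some $\Psi\in\mathcal A_D$ has $\langle\varphi-g,\Psi\rangle>\theta$, replace $g$ by the truncation of $g+\theta\Psi$ to $[0,1]$. Each step lowers $\|\varphi-g\|_2^2$ by at least $\theta^2$. After padding with zero functions, the final $g$ is therefore a fixed continuous function of $\lceil\theta^{-2}\rceil$ members of $\mathcal A_D$. By Lemma 1, it is within $\theta$ of some $G\in\mathcal A_{D'}$, and this $G$ is as required. ∎

### B. Removing the Dealers

**Definition 4.** A *$b$-bit signed channel* on a product set is a convex combination of maps $(x_i)_i\mapsto H\big((g_i(x_i))_i\big)$. Here each $g_i$ has $b$ output bits, and the values of $H$ are signed measures of norm at most $1$ on a fixed finite set.

A linear combination of such maps with absolute coefficient sum at most $w$ is $w$ times a signed channel.

**Theorem 1.** *For every $m\ge1$ there are integers $k$ and $M$ with the following property. Let $p>M$ be prime, let $W\subseteq\prod_iV_i$ be any subspace, and let $N=kr$ with $r\ge1$. Let*
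$$F_1,\dots,F_N:W\to\{0,1\}^m,\qquad f_i:Y_i\times V_i^N\to\{0,1\}^m$$
*be arbitrary functions, where the $Y_i$ are finite sets. For $z\in W$ and $y\in\prod_iY_i$, let $\mathsf{Real}(z,y)$ be the distribution of*
$$\Big(\big(F_l(d_l)\big)_l,\ \big(f_i(y_i,d_1(i),\dots,d_N(i))\big)_i\Big),$$
*where $d_1,\dots,d_N\in W$ are uniform subject to $\sum_ld_l=z$. Then there is an $M$-bit signed channel $\mathsf{Sim}$ on $\prod_i(V_i\times Y_i)$ such that*
$$\big\|\mathsf{Real}(z,y)-2^{Mr}\,\mathsf{Sim}(z,y)\big\|_1\le2^{-r}\qquad\text{for all }z\in W\text{ and all }y.$$

*Proof.* Put $Q=2^m$. Take $k_0,D,p_0,\theta$ from Proposition 2 for $\eta=1/(4Q)$, and $D'$ from Lemma 3. Set
$$k=k_0+1,\qquad M=\max\{p_0,(m+2)(D'+1)\},\qquad\Lambda=(4Q)^r.$$
Split the dealers into $r$ blocks of size $k$. Call the first dealer of a block its *leader*.

*One block.* Consider block $q$, and number its dealers $1,\dots,k$ for the moment. For each $\beta\in[Q]$, apply Lemma 3 to the indicator of $F_1=\beta$, obtaining $G_{q,\beta}\in\mathcal A_{D'}$. On $W^k\times[Q]^k$, define
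$$R_q=\prod_{l=1}^k\mathbf 1[F_l(d_l)=\beta_l],\qquad S_q=G_{q,\beta_1}(d_1)\prod_{l=2}^k\mathbf 1[F_l(d_l)=\beta_l],\qquad E_q=R_q-S_q.$$
For each $\mathbf d$, the absolute values of any one of these three functions sum over $\boldsymbol\beta$ to at most $2Q$. We claim that, for every $z'\in W$ and all $\Psi_{\boldsymbol\beta}\in\mathcal A_1$,
$$\Big|\mathbb E_{\mathbf d:\,\sum_ld_l=z'}\sum_{\boldsymbol\beta}E_q(\mathbf d,\boldsymbol\beta)\Psi_{\boldsymbol\beta}(\mathbf d)\Big|\le\frac12.\tag{4}$$
To see this, fix $\beta_1$ and substitute $d_1=z'-d_2-\dots-d_k$. Proposition 2 applies to $d_2,\dots,d_k$ with
$$\Phi_0(u)=\tfrac12\big(\mathbf 1[F_1(z'-u)=\beta_1]-G_{q,\beta_1}(z'-u)\big).$$
Summing over $\beta_1$ gives the bound $2Q\eta=1/2$.

*Decomposition.* Now let $\mathbf d$ and $\boldsymbol\beta$ range over all $N$ dealers. Write $\mathbf f(y,\mathbf d)$ for the leakage of the receivers and $\delta_o$ for a point mass. Then
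$$\mathsf{Real}(z,y)=\mathbb E_{\mathbf d:\,\sum_ld_l=z}\sum_{\boldsymbol\beta}\Big(\prod_qR_q\Big)\delta_{(\boldsymbol\beta,\mathbf f(y,\mathbf d))}.$$
We insert the identity
$$\prod_qR_q=\prod_qE_q+\sum_{q=1}^r\Big(\prod_{q'<q}E_{q'}\Big)S_q\Big(\prod_{q'>q}R_{q'}\Big).\tag{5}$$

*The error term.* Fix $z$ and $y$, and condition on the sum of each block. The blocks become independent. Let $\psi$ be any function on the output set with $|\psi|\le1$, and put $\Psi^{(0)}=\psi(\boldsymbol\beta,\mathbf f(y,\mathbf d))$. Obtain $\Psi^{(q)}$ from $\Psi^{(q-1)}$ by multiplying by $2E_q$, summing over the hint values of block $q$, and averaging over its dealings. Thus $\Psi^{(q)}$ is a function of arbitrary dealings and hint values in the later blocks.

For fixed hint values, $\Psi^{(q)}$ is a combination of $m$-bit local tests with absolute coefficient sum at most $(4Q)^q\le\Lambda$. We show by induction that $|\Psi^{(q)}|\le1$ everywhere. This is clear for $q=0$. If it holds for $q-1$, then fixing all blocks after $q$ turns $\Psi^{(q-1)}$ into a family of members of $\mathcal A_1$. Hence (4) gives the bound for $q$.

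In particular $|\Psi^{(r)}|\le1$. Since $\psi$ was arbitrary, the first term of (5) contributes a signed measure of norm at most $2^{-r}$.

*The remaining terms.* Consider term $q$ of the sum in (5), and let $d_*$ be the dealing of the leader of block $q$. The other $N-1$ dealings are independent and uniform, whatever $z$ is. Fix them, and fix $\boldsymbol\beta$.

Then $d_*$ equals $z$ minus a fixed vector, so $\mathbf f(y,\mathbf d)$ is determined by $m$ bits of each pair $(z(i),y_i)$. The hint of this leader does not occur in the term. The only factor depending on $z$ is $G_{q,\beta_*}(d_*)$, which is a combination of $D'm$-bit local tests of $z$ with absolute coefficient sum at most $\Lambda^{D'}$.

The remaining terms therefore combine the maps of Definition 4, with $(D'+1)m\le M$ bits and absolute coefficient sum at most
$$r(2Q)^r\Lambda^{D'}\le(4Q)^{r(D'+1)}\le2^{Mr}.$$
These maps are defined on the whole product set. This gives $\mathsf{Sim}$. ∎

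## V. Proof of the Main Theorem

We first put an epoch into the form required by Theorem 1. In particular, we show that resharing after randomization is a conditioned version of the double sharing protocol.

**Lemma 4.** *For each circuit there are a subspace $\mathcal D\subseteq\prod_{i=1}^nV_i$ and maps $\zeta_i$ with the following property. An epoch started on any fixed sharing $x$ of a state $s$ is described by dealings $d_1,\dots,d_n\in\mathcal D$, broadcasts $\mathsf{pub}$, and a list $X$ of sharings that includes the sharing of the new state. Moreover:*

*(a) The view of party $i$ is a fixed function of $x(i)$, $d_i$, $(d_j(i))_j$, and $\mathsf{pub}$.*

*(b) The list $X$ is a uniform sharing of a vector determined by $s$. It is independent of $\mathsf{pub}$, whose distribution depends only on the public output.*

*(c) Given $(X,\mathsf{pub})$, the dealings are uniform subject to $\sum_jd_j=z$, where $z(i)=\zeta_i(x(i),X(i),\mathsf{pub})$.*

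*Proof.* In an (M2) gate, define $P'_j=y_jL_j-Z_j$. Then $(P_j,P'_j)$ is a double sharing with $t'=n$, and $\sum_jP'_j(\alpha_i)=a_ib_i$ for every $i$. Conversely, any $n$ double sharings with this last property arise from exactly one choice of the random polynomials, given by
$$y_j=P_j(0)/\lambda_j,\qquad Z_j=y_jL_j-P'_j.$$
Party $i$ recovers its own polynomials from $(P_i,P'_i)$, and $Z_j(\alpha_i)=-P'_j(\alpha_i)$ for $j\ne i$. Hence (M2) is equivalent to (M1) with $t'=n$, conditioned on $O=0$.

Let $d_j$ list the double sharings and the refresh polynomials of party $j$, and let $\mathcal D$ be the space of all such lists. This gives (a). Let $X$ list the output sharings of the multiplication gates and the refreshed sharing of the new state.

At an (M1) gate, the sum $(P,P')$ of the dealt pairs is a uniform double sharing, independent of the past. Thus $O$ is uniform among the polynomials of degree less than $t'$. For either kind of gate, given $O$ and the past, $P+O(0)$ is a uniform sharing of the product. Likewise, a refreshed sharing is uniform given the past. This proves (b).

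From $x(i)$ and $X(i)$, party $i$ can compute its share of every wire. At a multiplication gate, $P(\alpha_i)$ is its output share minus $O(0)$, and $P'(\alpha_i)=a_ib_i-O(\alpha_i)$. At a refresh, its share of the summed polynomial is the refreshed share minus the previous one. These formulas define $\zeta_i$. At every step, the dealt polynomials are uniform subject at most to a condition on their sum, and they affect later steps only through this sum. This proves (c). ∎

Fix a deterministic adversary and its history before an epoch. Let $\Theta$ be the set it corrupts. Choose a set $S$ of $kr$ parties outside $\Theta$, and put $E=\Theta\cup S$. Let $\mathsf{View}(x,z,\mathsf{pub})$ be the distribution of what the adversary receives in this epoch when the dealings are uniform with sum $z\in\mathcal D$.

**Lemma 5.** *Let $k,M$ be as in Theorem 1, and let $p>M$. For each value of $\xi=(x|_E,z|_E,\mathsf{pub})$ there is an $M$-bit signed channel $\mathsf{Sim}_\xi$, acting on the pairs $(x(i),z(i))$ with $i\notin E$, such that*
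$$\big\|\mathsf{View}(x,z,\mathsf{pub})-2^{Mr}\,\mathsf{Sim}_\xi(x,z)\big\|_1\le2^{-r}.$$

*Proof.* Let $\omega$ consist of the dealings $d_j$ for $j\notin S$ and the restrictions $d_l|_E$ for $l\in S$. Its distribution depends on $z$ only through $z|_E$. Fix $\omega$. For $l\in S$, choose $\bar d_l\in\mathcal D$ with restriction $d_l|_E$, as a function of $\omega$.

Put $W=\{d\in\mathcal D:d|_E=0\}$. The vectors $d_l-\bar d_l$, $l\in S$, are uniform in $W$ subject to having sum
$$z-\sum_{j\notin S}d_j-\sum_{l\in S}\bar d_l.$$
The pair $(\xi,\omega)$ determines the views of $\Theta$, and therefore the leakage functions. Given this pair, the view of $l\in S$ is a function of $d_l-\bar d_l$. The view of $i\notin E$ is a function of $x(i)$ and the $i$-th components of these vectors. Apply Theorem 1 with $y_i=x(i)$, and average over $\omega$. ∎

**Theorem 2** (Main theorem). *For every $m\ge1$ and $c>0$ there are $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all primes $p>n$, and all distinct nonzero evaluation points. Let $cn\le t\le n$, with $2t-1\le n$ if multiplication gates occur. Run the protocol of Definition 1 for $T$ epochs, with circuits of arbitrary size. Suppose that two initial states $s^0,s^1$ produce the same public outputs. Then the views $\mathsf V(s^0),\mathsf V(s^1)$ of any $(m,t-cn)$-adversary satisfy*
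$$\mathsf{SD}\big(\mathsf V(s^0),\mathsf V(s^1)\big)\le Te^{-\kappa n}.$$

*Proof.* Take $k,M$ from Theorem 1. Take $\kappa_0$ from Proposition 1 for the parameters $c/2$ and $2M$. We choose
$$r=\Big\lfloor n\min\Big\{\frac c{4k},\frac{\kappa_0}{4M}\Big\}\Big\rfloor,\qquad w=2^{Mr},\qquad\varepsilon=2^{1-r}+4w^2e^{-\kappa_0n}.$$
Then $2kr\le cn/2$ and $\varepsilon=\exp(-\Omega(n))$. It suffices to prove the bound $(T+1)\varepsilon$, so we may assume $T\varepsilon\le1$.

We may take the adversary to be deterministic. Fix a distinguisher $\chi$ that maps complete histories to $[-1,1]$. For each history $h$ before an epoch, fix a set $E(h)$ as in Lemma 5. For $\sigma\in\{0,1\}$, let $s_e^\sigma$ be the state before epoch $e$ in the run from $s^\sigma$. For a sharing $x$ of $s_e^\sigma$, let $V_e^\sigma(h,x)$ be the expectation of $\chi$ when epoch $e$ starts from $(h,x)$.

By backward induction on $e$, we construct functions $U_e(h,x)$, independent of $\sigma$, with two properties.

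1. The value $U_e(h,x)/(2w)$ is the expected output of a probe on $x$ with output in $[-1,1]$. The probe opens only $E(h)$ and reads at most $M$ bits from each other party.
2. For both $\sigma$, every $h$, and every sharing $x$ of $s_e^\sigma$,
$$|V_e^\sigma(h,x)-U_e(h,x)|\le(T+1-e)\varepsilon.$$

We start with $U_{T+1}(h,x)=\chi(h)$, for which no queries are needed. Suppose that $U_{e+1}$ is given. By Property 2, it is bounded by $2$ on sharings of $s_{e+1}^0$ and $s_{e+1}^1$.

For arbitrary $x$, $X$, and $\mathsf{pub}$, define $z(i)=\zeta_i(x(i),X(i),\mathsf{pub})$ and $\xi=(x|_{E(h)},z|_{E(h)},\mathsf{pub})$. Let $x'$ be the part of $X$ that shares the new state, and put
$$\Gamma(x,X,\mathsf{pub})=w\sum_o\mathsf{Sim}_\xi(x,z)(o)\;U_{e+1}(ho,x').$$
Here $ho$ is the history $h$ extended by $o$. This expression makes sense even when $x$ and $X$ are inconsistent. Indeed, $\mathcal D$ projects onto all values on $E(h)$ because $|E(h)|<t$, and a signed channel is defined on the whole product set.

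Let $X^\sigma$ have the distribution of $X$ for the state $s_e^\sigma$. By Lemma 4(b), $\mathsf{pub}$ has the same distribution for both $\sigma$. Define
$$U_e(h,x)=\mathbb E\,\Gamma(x,X^0,\mathsf{pub}).$$
For fixed $X^0$ and $\mathsf{pub}$, the numbers $U_{e+1}(ho,x')$ do not depend on $x$ and are bounded by $2$. Also, $z(i)$ is a function of $x(i)$. This gives Property 1. In particular, the weight does not grow with the number of epochs.

For Property 2, let $x$ be a sharing of $s_e^\sigma$. Write $V_e^\sigma(h,x)$ as the expectation of $V_{e+1}^\sigma$ after one real epoch. Replacing $V_{e+1}^\sigma$ by $U_{e+1}$ costs at most $(T-e)\varepsilon$. Lemmas 4(c) and 5 then give
$$\big|V_e^\sigma(h,x)-\mathbb E\,\Gamma(x,X^\sigma,\mathsf{pub})\big|\le(T-e)\varepsilon+2^{1-r}.\tag{6}$$

It remains to replace $X^1$ by $X^0$. For fixed $x$ and $\mathsf{pub}$, the value $\Gamma/(2w^2)$ is the expected output of the following probe on $X$.

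- Open $E(h)$, which determines $\xi$.
- Sample one of the maps in $\mathsf{Sim}_\xi$ and read its $M$ bits from each other party. Let $H$ be the resulting signed measure.
- Choose $o$ with probability $|H(o)|$. With the remaining probability, output $0$.
- Run the probe for $U_{e+1}(ho,\cdot)$ on $x'$, and multiply its output by the sign of $H(o)$.

This probe reads at most $2M$ bits from each party. It opens at most
$$|\Theta_e\cup\Theta_{e+1}|+2kr\le t-cn/2$$
shares. By Proposition 1,
$$\big|\mathbb E\,\Gamma(x,X^1,\mathsf{pub})-\mathbb E\,\Gamma(x,X^0,\mathsf{pub})\big|\le4w^2e^{-\kappa_0n}.$$
Together with (6), this proves Property 2.

Finally, the initial sharing is uniform. By Property 1 and Proposition 1, the expectations of $U_1$ for $s^0$ and $s^1$ differ by at most $4we^{-\kappa_0n}\le\varepsilon$. By Property 2, the two expectations of $\chi$ differ by at most $(2T+1)\varepsilon$. Hence the statistical distance is at most $(T+1)\varepsilon$. ∎

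**Remark 1** (Jointly generated secrets). Suppose that each party deals a sharing of a uniform value and the parties add the results. Lemma 5 applies with $\mathcal D$ the space of all sharings. With the parameters above, Proposition 1 shows that the adversary's views, conditioned on any two values of the generated secret, are within $2^{-r}+we^{-\kappa_0n}=\exp(-\Omega(n))$. This protocol has no leak-free step at all.

**Remark 2** (Scope). The number $m$ is fixed, and we do not estimate $\kappa$. Some restriction on $m$ is necessary, since $\log_2t+O(1)$ bits per share already break a single sharing [3]. We do not treat active corruptions or adaptive leakage queries within an epoch. The proof needs a small set of dealers to be able to absorb any change in the sum of the dealings. It therefore does not cover the Vandermonde batching of [5], or the version of [8] that omits the randomization step.

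## Appendix: Proof of the Single Sharing Bound

Write $e_p(u)=\exp(2\pi iu/p)$. Let $\mathcal P_s$ be the set of polynomials of degree at most $s$ with zero constant term. Put $\widehat f(P)=\mathbb E_xf(x)e_p(-P(x))$ and $\|f\|_{(s)}=\max_{P\in\mathcal P_s}|\widehat f(P)|$. For $p>s$, Weil's bound gives $|\mathbb E_xe_p(P(x))|\le s/\sqrt p$ for every nonzero $P\in\mathcal P_s$.

We use the following two results.

**Theorem 3** ([21, Theorem 6 and Proposition 5]). *Fix $\sigma_0\in(0,1)$ and put $s=\lfloor1/\sigma_0\rfloor$. Let $p>n$ be prime. Let $\mathbf X$ be uniform on a Reed–Solomon code over $\mathbb F_p$ of length $n$ and dimension at least $\sigma_0n$, with distinct nonzero evaluation points.*

*(a) For fixed $K,\tau>0$ there is $\delta>0$ such that the following holds for large $n$. If $|h_i|\le1$ and $|\mathbb E\prod_ih_i(X_i)|\ge e^{-Kn}$, then $\|h_i\|_{(s)}\ge\delta$ for all but at most $\tau n$ indices.*

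*(b) Fix $K$ and $L$, and let $\mathcal S_i\subseteq\mathcal P_s$ have size at most $L$. Then at most $e^{o(n)}$ tuples $(P_i)\in\prod_i\mathcal S_i$ satisfy $|\mathbb E\,e_p(\sum_iP_i(X_i))|\ge e^{-Kn}$, uniformly in $p$, the code, and the lists.*

The next proof follows the expansion in [21], with each indicator function divided by its density.

**Lemma 6.** *Fix $\sigma,\rho\in(0,1)$. Let $p>n$ be prime, and let $\mathbf X$ be uniform on such a Reed–Solomon code of dimension $k\ge\sigma n$. If each $S_i\subseteq\mathbb F_p$ has density $\rho_i\ge\rho$, then, for large $n$,*
$$\Pr\Big[\mathbf X\in\prod_iS_i\Big]=\big(1\pm e^{-\Omega_{\sigma,\rho}(n)}\big)\prod_i\rho_i.$$

*Proof.* We apply Theorem 3 with $\sigma_0=\sigma/2$. Put $\nu_i=\mathbf 1_{S_i}/\rho_i$ and $B=2/\rho$.

By Weil's bound and the Erdős–Turán inequality, for large $p$ and nonzero $P\in\mathcal P_s$, the value $P(x)/p$ lies in any given arc of $\mathbb R/\mathbb Z$ of length $\rho/4$ with probability at most $\rho/2$. This event has mass at most $1/2$ under the density $\nu_i$. Hence
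$$|\widehat{\nu_i}(P)|\le\gamma:=\tfrac12\big(1+\cos(\pi\rho/4)\big)<1.$$
Choose $\tau\in(0,\sigma/2]$ with $e^{H(\tau)}B^\tau\gamma^{\sigma/2}<1$, where $H$ is the binary entropy in nats. Put $K=1+\ln(2B)$, take $\delta$ from Theorem 3(a), and set $\eta=\min\{\delta,e^{-K/\tau}\}$.

We first approximate each $\nu=\nu_i$. Let $P_1,\dots,P_a\in\mathcal P_s$ be the polynomials with $|\widehat\nu(P)|\ge\eta/2$. Cauchy–Schwarz and Weil's bound give $(a\eta/2)^2\le\rho^{-1}(a+a^2s/\sqrt p)$. Thus $a\le8/(\rho\eta^2)$ for large $p$. Let $\ell=\lceil2/\eta\rceil$ and $\mathcal B=\{\sum_jn_jP_j:0\le n_j<\ell\}$, and define
$$g(x)=\frac1{|\mathcal B|}\mathbb E_y\,\nu(y)\Big|\sum_{P\in\mathcal B}e_p(P(x)-P(y))\Big|^2=\sum_P\frac{|\mathcal B\cap(\mathcal B+P)|}{|\mathcal B|}\,\widehat\nu(P)\,e_p(P(x)).$$
The last sum has at most $L$ nonzero terms, for a constant $L$. Its constant coefficient is $1$, and the others have modulus at most $\gamma$.

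The set $\mathcal B$ is a union of progressions of length $\ell$ with difference $P_j$, so $|\mathcal B\cap(\mathcal B+P_j)|\ge(1-1/\ell)|\mathcal B|$. By Weil's bound, for large $p$,
$$0\le g\le B,\qquad|\nu-g|\le B,\qquad\|\nu-g\|_{(s)}\le\eta/2+Ls/\sqrt p<\eta.$$

Let $\mathbf U$ be uniform on $\mathbb F_p^n$. Expand $\mathbb E\prod_i\nu_i(X_i)-\mathbb E\prod_i\nu_i(U_i)$ using $\nu_i=g_i+(\nu_i-g_i)$. In each term, let $J$ be the set of positions with the factor $\nu_i-g_i$.

Suppose that $|J|>\tau n$. Both expectations are at most $B^ne^{-Kn}$ in absolute value, by Theorem 3(a) for $\mathbf X$ and by independence for $\mathbf U$. These terms contribute at most $2e^{-n}$ in total.

Suppose that $|J|\le\tau n$. Condition on the coordinates in $J$, which are uniform under both distributions. Up to invertible affine maps on the coordinates, the rest of $\mathbf X$ is uniform on a Reed–Solomon code of dimension $k-|J|\ge\sigma n/2$. Absorb these maps into the $g_i$, which preserves the bounds on their coefficients, and expand into phases.

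A tuple with at most $k-|J|$ nonzero polynomials has the same average under both distributions. Every other tuple has a coefficient of modulus at most $\gamma^{\sigma n/2}$. By Theorem 3(b), with $1+\ln L$ in place of $K$, the absolute averages of these tuples on the code sum to at most $e^{o(n)}$. Under $\mathbf U$ they sum to at most $L^n(s/\sqrt p)^{\sigma n/2}\le1$.

The total difference is therefore at most
$$2e^{-n}+\big(e^{H(\tau)}B^\tau\gamma^{\sigma/2}\big)^ne^{o(n)}=e^{-\Omega(n)}.$$
Since $\mathbb E\prod_i\nu_i(U_i)=1$, the lemma follows. ∎

*Proof of Proposition 1.* We may assume that the probe is deterministic. As in [2], it is enough to treat scalar secrets. Indeed, let $X_0$ be a uniform sharing of a vector $\mathbf a$, and let $P$ be an independent uniform sharing of $0$ or $1$. Then $X_0+(\mathbf a'-\mathbf a)P$ is a uniform sharing of $\mathbf a$ or $\mathbf a'$, respectively. For fixed $X_0$, a probe on this sharing is a probe on $P$.

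We compare a scalar sharing $\mathbf X$ with a uniform vector $\mathbf U$. The inputs that produce a given transcript form a product set $\prod_iS_i$, in which $S_i$ is a singleton for every opened party. Let $\rho_i$ be the density of $S_i$. Choose $\rho\in(0,1)$ with $2^b\rho^{c/3}\le e^{-1}$. Call a transcript *bad* if more than $cn/3$ unopened parties have $\rho_i<\rho$.

If all queries are answered uniformly at random, a transcript with $j$ opened parties occurs with probability at least $p^{-j}2^{-bn}$. Under $\mathbf U$, a bad transcript with $j$ opened parties has probability at most $p^{-j}\rho^{cn/3}$. Hence the bad transcripts have total probability at most $2^{bn}\rho^{cn/3}\le e^{-n}$ under $\mathbf U$.

For any other transcript, let $J$ consist of the opened parties and those with $\rho_i<\rho$. For large $n$, we have $|J|\le t-1-cn/2$. The shares on $J$ are therefore uniform. Given them, the other shares are coordinatewise affine images of a uniform Reed–Solomon codeword of dimension $t-1-|J|\ge cn/2$. By Lemma 6, the probability of the transcript under $\mathbf X$ is at least $1-e^{-\Omega(n)}$ times its probability under $\mathbf U$.

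Thus the transcripts on $\mathbf X$ and $\mathbf U$ are $e^{-\Omega(n)}$-close for every secret. The triangle inequality completes the proof. ∎
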